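\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=3pt,parsep=0pt,topsep=2pt,partopsep=0pt}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Optimal Scoring Rules for Risk-Averse Agents\\ with Wealth Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

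\begin{abstract}
A scoring rule with bounded payments can be designed to maximise the sum an agent is willing to spend on a signal. For constant absolute risk aversion, \citet{LiuSaona2026} found a binary-state rule that is optimal for all signals with a given prior, and reduced the finite-state problem to the choice of a prior bound, which they left open. We study the problem for increasing concave utility. With two states, a rule optimal for all signals exists for every prior and every payment interval if and only if utility is affine or its distance from its supremum is finite and log-concave. Such a rule can always be found among those offering two bets if and only if absolute risk aversion is nondecreasing. With finitely many states, we characterise the optimal prior bound when absolute risk aversion is nonincreasing, and give an explicit formula when it is constant. With three or more states and strictly concave utility, no rule is optimal for all signals. For smooth utility with nonincreasing absolute risk aversion and convex fear of ruin, including exponential and power utility, we find the exact fraction of the optimal incentive that knowledge of the prior alone can guarantee across all finite state spaces.
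\end{abstract}

\section{Introduction}
An expert who is paid for a forecast often has to spend money before there is anything to report. Suppose that a lender asks an analyst whether a firm will default. The analyst can buy an audit of the firm, but the lender sees neither the purchase nor its price. All she can do is promise a fee that depends on the analyst's report and on whether the firm later defaults. Such a promise is a \emph{scoring rule}, and it is \emph{proper} when the analyst cannot gain by misreporting \citep{Savage1971,GneitingRaftery2007}. With a limited budget, the lender would like the rule under which the analyst buys the audit at the widest range of prices.

Buying the audit makes the analyst both better informed and poorer. Under constant absolute risk aversion (CARA), being poorer has no effect on how risky fees are ranked. For other expected-utility preferences it has an effect \citep{Pratt1964}. The analyst who has paid for the audit then evaluates the rule with one attitude to risk, and the analyst who has not paid evaluates it with another. The design of the rule has to account for both.

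The design problem comes from \citet{LiHartlineShanWu2025}, whose agent is risk neutral. With two states, their optimal rule offers a choice between two bets and depends on the signal only through the prior. With finitely many states, it is a betting mechanism: the agent may take any bet whose value under the prior does not exceed a \emph{prior bound}. \citet{HartlineShanLiWu2023} consider effort on several tasks, and \citet{ChenYu2021} maximise the worst-case gain over a set of possible information structures. Both retain risk neutrality.

Risk aversion has entered this literature in two ways. In the first, the cost of information is subtracted from the utility of the payment, as in \citet{WhitmeyerZhang2023} and \citet{Wu2024}. Payments can then be expressed in utility, and a proper rule is obtained by applying the inverse utility function to a risk-neutral one \citep{FangStinchcombeWhinston2010}. In the second, the cost is monetary and the agent has CARA utility. This is the approach of \citet{LiuSaona2026}, the work closest to this paper. They prove that two bets, determined by the prior and the coefficient of risk aversion, remain optimal with two states (their Theorem~3.4 and Proposition~3.5). With more states, they prove that some betting mechanism is optimal (their Theorem~4.3) and ask which prior bound it should use. Neither approach allows the cost to change the agent's attitude to risk.

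The price that an agent with general utility would pay for information goes back at least to \citet{LaValle1968}, and \citet{CabralesGossnerSerrano2017} use it to rank information purchases by investors. In that literature the decision problem is given. Here the principal chooses it so as to make the price as high as possible.

We keep the environment and the objective of \citet{LiuSaona2026}, allow concave utility, and ask three questions.
\begin{enumerate}
\item For which preferences is a single binary-state rule optimal for all signals with the same prior?
\item With more states, what is the optimal prior bound?
\item When the optimal rule depends on the signal, how much does a principal lose by knowing only the prior?
\end{enumerate}
With wealth effects, the agent's preferred payments depend on the amount spent as well as on the belief. A report in a proper rule therefore states both. Under CARA the amount spent can be omitted, which gives back the usual notion of properness.

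\paragraph{Main results.}
With two states, we show that the betting mechanism whose bound, in normalised utility, is the probability of the more likely state is optimal for every signal, provided that the utility shortfall from the highest payment is log-concave (Theorem~\ref{thm:binary}). The same holds under nondecreasing absolute risk aversion, where two of the bets suffice. This contains the optimal rule of \citet{LiuSaona2026} and also covers power utility when the stakes are moderate relative to wealth. We then identify the exact reach of their conclusion among strictly increasing concave functions \(u\) on \(\R\) (Theorem~\ref{thm:characterisation}). A rule optimal for all signals exists for every prior and every payment interval if and only if \(u\) is affine or \(u=\bar u-e^{-\psi}\) for a constant \(\bar u\) and a convex \(\psi\). CARA is the case of affine \(\psi\). Two bets always suffice for such a rule if and only if absolute risk aversion is nondecreasing. Neither theorem requires differentiability.

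With finitely many states and nondecreasing absolute risk aversion, the prior probability of some event is an optimal bound (Theorem~\ref{thm:range}). Under nonincreasing absolute risk aversion, the smallest optimal bound is the first at which an explicitly defined shadow price has mean at most one (Theorem~\ref{thm:dara}). Under CARA this becomes a formula in the primitives (Theorem~\ref{thm:cara}), which answers the question of \citet{LiuSaona2026}. The formula shows that the bound rises weakly with the coefficient of risk aversion and that optimality survives the risk-neutral limit (Corollary~\ref{cor:limit}).

With at least three states and strictly concave utility, no rule is optimal for all signals (Theorem~\ref{thm:range}). We compute the best guarantee available from the prior alone, across all finite state spaces, when \(u\) is smooth, absolute risk aversion is nonincreasing and the normalised ratio \(u/u'\) is convex (Theorem~\ref{thm:guarantee}). For CARA utility with coefficient \(\theta\), the guaranteed fraction tends to \(1/2\) as \(\theta\to0^+\) and is asymptotic to \((\log\theta)/\theta\) as \(\theta\to\infty\).

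Section~\ref{sec:preliminaries} contains the model, two tools and an example. Sections~\ref{sec:binary} and~\ref{sec:nonbinary} treat binary and nonbinary states, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Environment and Timing}
The state \(X\) lies in \(\cX=\{x_1,\ldots,x_m\}\), where \(m\geq2\). The prior \(p\in\Delta(\cX)\) has full support, and \(p_{\min}\) and \(p_{\max}\) are its smallest and largest entries. We identify an event with a set \(S\) of indices and write \(p(S)=\sum_{i\in S}p_i\). A signal is described by the distribution \(F\) of the posterior \(Q\in\Delta(\cX)\), which may be any distribution with \(\E[Q]=p\). It is informative if \(\Pr(Q\neq p)>0\).

The principal moves first by announcing a rule with deterministic payments in an interval \([B_L,B_U]\), where \(B_L<B_U\). The agent then chooses privately whether to buy the signal at a monetary cost \(c\geq0\), which the principal does not know. Finally, the agent reports and is paid according to the report and the state. A cost above \(B_U-B_L\) is never worth paying, so we disregard such costs.

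\subsection{Preferences and Properness}
The agent maximises the expectation of \(u\) applied to the payment net of any cost. The function \(u\) is known to the principal and is continuous, strictly increasing and concave. Unless stated otherwise, we choose the origins and units of money and utility so that
\[
[B_L,B_U]=[0,1],\qquad u(0)=0,\qquad u(1)=1.
\]
Only the values of \(u\) on \([-1,1]\) then matter. Scalar functions act on vectors coordinate by coordinate.

A payment worth \(t\in[0,1]\) to an agent who has spent nothing is worth
\[
\phi_c(t):=u\bigl(u^{-1}(t)-c\bigr)
\]
to an agent who has spent \(c\in[0,1]\). Since \(u\) is concave,
\begin{equation}
\phi_c(t)-t\quad\text{is nondecreasing in }t.
\label{eq:shift}
\end{equation}
It is strictly increasing if \(u\) is strictly concave and \(c>0\).

\begin{definition}[Monotone absolute risk aversion]
The function \(u\) has nonincreasing absolute risk aversion (DARA) if every \(\phi_c\) is concave, and nondecreasing absolute risk aversion (IARA) if every \(\phi_c\) is convex.
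\end{definition}

We say that \(u:\R\to\R\) has IARA on \(\R\) if \(\phi_c\) is convex on \(u(\R)\) for all \(c>0\). These are the comparisons of \citet{Pratt1964}. If \(u\) is twice differentiable with \(u'>0\), and \(A:=-u''/u'\), then \(\phi_c''(u(z))\) has the sign of \(A(z)-A(z-c)\). Under CARA, each \(\phi_c\) is affine. By \emph{power utility} we mean \(u'(z)\propto(w+z)^{-\gamma}\), with relative risk aversion \(\gamma>0\) and initial wealth \(w>1\). It has DARA.

A scoring rule pays \(s(r,k,x)\in[0,1]\) in state \(x\) when the agent reports belief \(r\in\Delta(\cX)\) and expenditure \(k\in[0,1]\).

\begin{definition}[Proper scoring rule]
A scoring rule is proper if, for all \(q\in\Delta(\cX)\) and \(c\in[0,1]\), the report \((r,k)=(q,c)\) maximises \(\sum_iq_i\,u\bigl(s(r,k,x_i)-c\bigr)\).
\end{definition}

A \emph{bet} is a vector \(a\in[0,1]^m\) of payments, and a \emph{menu} is a nonempty compact set of bets. Any rule, whatever its reports, determines a menu: the closure of the set of bets it offers. Conversely, a menu determines a proper rule, which pays at report \((q,c)\) a bet maximising \(q\cdot u(a-c)\) over the menu. This is the revelation principle \citep{Myerson1979}. Neither step changes the best value available at any \((q,c)\), so we state our results for menus.

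\subsection{Information Acquisition Incentives}
Given a menu \(M\), the agent's expected utilities without and with the signal are
\[
\beta(M):=\max_{a\in M}p\cdot u(a),
\qquad
V(M,c):=\E\Bigl[\max_{a\in M}Q\cdot u(a-c)\Bigr].
\]
We call \(\beta(M)\) the prior bound of \(M\). The function \(V(M,\cdot)\) is continuous and strictly decreasing, and \(V(M,1)\leq0\leq\beta(M)\leq V(M,0)\). The \emph{acquisition incentive} \(\cI(M)\) is the unique \(c\in[0,1]\) with \(V(M,c)=\beta(M)\). Thus
\begin{equation}
\cI(M)\geq c\quad\Longleftrightarrow\quad V(M,c)\geq\beta(M),
\label{eq:threshold}
\end{equation}
and the same holds with both inequalities strict. Under CARA, \(\cI(M)\) is the difference of certainty equivalents maximised by \citet{LiuSaona2026}.

\begin{definition}[Optimal and uniformly optimal menus]
A menu is optimal for \(F\) if it maximises \(\cI\) over all menus. It is uniformly optimal for \(p\) if it is optimal for every \(F\) with mean \(p\).
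\end{definition}

\subsection{Betting Menus and Optimal Design}
For \(\beta\in[0,1]\), define the \emph{betting menu} and its image in utility by
\[
M_\beta:=\{a\in[0,1]^m\mid p\cdot u(a)=\beta\},
\qquad
T_\beta:=\{t\in[0,1]^m\mid p\cdot t=\beta\}.
\]
Write
\[
v(q,\beta,c):=\max_{t\in T_\beta}q\cdot\phi_c(t),
\qquad
V(\beta,c):=\E[v(Q,\beta,c)]=V(M_\beta,c),
\qquad
I(\beta):=\cI(M_\beta).
\]
The reduction to these menus is the argument of \citet{LiHartlineShanWu2025} and \citet{LiuSaona2026}, which does not depend on the form of \(u\). We include it for completeness.

\begin{proposition}[Reduction to betting menus]
\label{prop:reduction}
Every menu satisfies \(\cI(M)\leq I(\beta(M))\). The function \(I\) is continuous, \(I(0)=I(1)=0\), and
\begin{equation}
I(\beta)\leq1-u^{-1}(\beta),
\label{eq:cap}
\end{equation}
with equality if the informed agent can secure payment \(1\) almost surely. If the signal is informative, then \(I>0\) on \((0,1)\).
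\end{proposition}

\begin{proof}
Each bet in \(M\) can be raised, coordinate by coordinate, to a bet in \(M_{\beta(M)}\). With \eqref{eq:threshold}, this gives the first claim.

A vector in \(T_\beta\) can be moved to \(T_{\beta'}\) by only raising or only lowering coordinates, and each then changes by at most \(|\beta-\beta'|/p_{\min}\). Since \((t,c)\mapsto\phi_c(t)\) is uniformly continuous, \(v\) and \(V\) are continuous. The graph of \(I\) is the closed set \(\{(\beta,c)\in[0,1]^2\mid V(\beta,c)=\beta\}\), so \(I\) is continuous.

The menus \(M_0\) and \(M_1\) contain one bet each, so \(I(0)=I(1)=0\). The bound \eqref{eq:cap} and its equality case follow from \(V(\beta,c)\leq u(1-c)\).

Finally, let \(\beta\in(0,1)\). For small \(\varepsilon>0\), the vector with entries \(\beta+\varepsilon(q_i/p_i-1)\) lies in \(T_\beta\) for every \(q\). Hence \(v(q,\beta,0)\geq\beta+\varepsilon\sum_i(q_i-p_i)^2/p_i\), and \(V(\beta,0)>\beta\) for an informative signal.
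\end{proof}

The optimal incentive is therefore \(\cI^*:=\max_\beta I(\beta)\), and we call a maximiser an \emph{optimal bound}. The next result compares bounds by transforming bets. A low bound is improved by adding a utility bonus in one state, and a high bound by enlarging all utility shortfalls in the same proportion. Under CARA with two states, the benefit of such a bonus is observed by \citet[remark after Proposition~3.7]{LiuSaona2026}.

\begin{proposition}[Moving the prior bound]
\label{prop:moving}
For every \(F\), the following hold.
\begin{enumerate}[label=(\roman*)]
\item The function \(I\) is nondecreasing on \([0,p_{\max}]\).
\item If \(1-u\) is log-concave on \([-1,1)\), or if \(u\) has IARA, then \(I\) is nonincreasing on \([1-p_{\min},1]\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let \(\beta<\beta'\leq p_j=p_{\max}\), and put \(c:=I(\beta)\) and \(K:=(\beta'-\beta)/p_j\). Every \(t\in T_\beta\) has \(t_j\leq\beta/p_j\), so adding \(K\) to \(t_j\) gives a vector in \(T_{\beta'}\). By \eqref{eq:shift},
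\[
v(q,\beta',c)\geq v(q,\beta,c)+q_jK.
\]
Taking expectations gives \(V(\beta',c)\geq\beta+p_jK=\beta'\), so \(I(\beta')\geq c\).

(ii) Under either hypothesis,
\begin{equation}
\frac{1-\phi_c(t)}{1-t}\quad\text{is nondecreasing on }[0,1).
\label{eq:ratio}
\end{equation}
Indeed, with \(t=u(z)\) the ratio equals \((1-u(z-c))/(1-u(z))\), which is nondecreasing in \(z\) if \(1-u\) is log-concave. The ratio is also the sum of \((1-\phi_c(1))/(1-t)\) and \((\phi_c(1)-\phi_c(t))/(1-t)\), both of which are nondecreasing if \(\phi_c\) is convex.

Since \(I(1)=0\), it suffices to consider \(1-p_{\min}\leq\beta'<\beta<1\). Put \(c:=I(\beta)\) and \(k:=(1-\beta')/(1-\beta)>1\). For \(t\in T_\beta\), define \(t'\) by \(1-t_i'=k(1-t_i)\). As \(p_i(1-t_i)\leq1-\beta\), we have \(1-t_i'\leq(1-\beta')/p_i\leq1\), and so \(t'\in T_{\beta'}\). Moreover,
\[
1-\phi_c(t_i')\leq k\bigl(1-\phi_c(t_i)\bigr).
\]
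This follows from \eqref{eq:ratio} if \(t_i<1\), and from \(t_i'=t_i\) if \(t_i=1\). Hence
\[
1-V(\beta',c)\leq k\bigl(1-V(\beta,c)\bigr)=1-\beta',
\]
and \(I(\beta')\geq c\).
\end{proof}

\begin{remark}
The principal can also run \(M_\beta\) with belief reports alone, by fixing the reported expenditure at \(I(\beta)\). The cost threshold is unchanged, and truthful reporting remains optimal for the uninformed agent and for the agent whose cost equals the threshold. Under CARA it remains optimal at every cost.
\end{remark}

\subsection{A Binary-State Example}
\label{sec:example}
Take two equally likely states and the unnormalised power utility \(u(z)=-1/(3+z)\). The signal reveals the state with probability \(25/32\) and otherwise leaves the prior unchanged. For every CARA agent, the menu \(\{(1,0),(0,1)\}\) would be optimal. Here its prior bound is \(-7/24=u(3/7)\), so the principal can add a sure payment of \(3/7\) without helping the uninformed agent.

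Consider an agent who spends \(c=3/7\) and learns nothing. Either risky bet gives expected utility \(-\frac12\bigl(\frac7{18}+\frac7{25}\bigr)=-\frac{301}{900}\), whereas the sure payment gives \(-\frac13=-\frac{300}{900}\). With the sure payment available, buying the signal yields
\[
-\frac{25}{32}\cdot\frac7{25}-\frac7{32}\cdot\frac13=-\frac7{24}.
\]
The three-bet menu thus has incentive exactly \(3/7\), and the two-bet menu has strictly less. The sure payment rewards research because it is of use only to an agent whom research has made poorer.

\section{Scoring Rules with Binary States}
\label{sec:binary}
In this section \(\cX=\{0,1\}\), a bet is a pair \((a_0,a_1)\), and \(p\) and \(Q\) denote probabilities of state \(1\).

\subsection{Optimal Scoring Rules under Payment Bounds}
With two states, the two intervals in Proposition~\ref{prop:moving} cover \([0,1]\) and meet at a single point.

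\begin{theorem}[Optimal rule]
\label{thm:binary}
Suppose that \(1-u\) is log-concave on \([-1,1)\) or that \(u\) has IARA. Then \(M_{\max\{p,1-p\}}\) is uniformly optimal for \(p\). Under IARA, so is the menu consisting of the two bets
\begin{equation}
\begin{cases}
(1,0)\ \text{ and }\ \Bigl(u^{-1}\bigl(\tfrac{1-2p}{1-p}\bigr),\,1\Bigr), & p\leq\frac12,\\[1.5ex]
(0,1)\ \text{ and }\ \Bigl(1,\,u^{-1}\bigl(\tfrac{2p-1}{p}\bigr)\Bigr), & p>\frac12.
\end{cases}
\label{eq:two-bets}
\end{equation}
\end{theorem}

\begin{proof}
Let \(\beta:=\max\{p,1-p\}=p_{\max}=1-p_{\min}\). By Proposition~\ref{prop:moving}, \(\beta\) maximises \(I\) for every \(F\). Proposition~\ref{prop:reduction} then gives the first claim.

The set \(T_\beta\) is a segment whose endpoints are the images under \(u\) of the bets in \eqref{eq:two-bets}. Under IARA, \(t\mapsto q\cdot\phi_c(t)\) is convex and attains its maximum at an endpoint. Removing the other bets from \(M_\beta\) therefore changes neither \(V\) nor the prior bound.
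\end{proof}

For CARA utility, \(u^{-1}(t)=-\frac1\theta\log[1-(1-e^{-\theta})t]\), and \eqref{eq:two-bets} gives the rule in Propositions~3.5 and~3.7 of \citet{LiuSaona2026}.

\begin{remark}
For smooth \(u\), log-concavity of \(1-u\) is the inequality \(A(1-u)\leq u'\). For power utility this reads \(\gamma\int_1^{(w+1)/(w+z)}y^{-\gamma}\,dy\leq1\). It holds on \([-1,1)\) exactly when
\[
\frac{w+1}{w-1}\leq\gamma^{1/(\gamma-1)},
\]
where the right-hand side is \(e\) at \(\gamma=1\). Theorem~\ref{thm:binary} thus applies to logarithmic utility when wealth is at least \(2.17\) times the highest payment, and to \(\gamma=2\) when it is at least three times that payment. The latter case includes the example of Section~\ref{sec:example}.
\end{remark}

\subsection{Characterisation of Preferences That Admit Uniformly Optimal Rules}
The CARA results hold on every payment interval. We now ask which other preferences share this feature. Since the interval varies, \(u\) is not normalised in the next theorem.

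\begin{theorem}[Characterisation of preferences]
\label{thm:characterisation}
Let \(u:\R\to\R\) be strictly increasing and concave.
\begin{enumerate}[label=(\roman*)]
\item A uniformly optimal menu exists for every payment interval and every \(p\in(0,1)\) if and only if either \(u\) is affine, or \(u\) is bounded above and \(\sup u-u\) is log-concave.
\item A uniformly optimal menu with at most two bets exists for every payment interval and every \(p\in(0,1)\) if and only if \(u\) has IARA on \(\R\).
\end{enumerate}
In both parts, existence for every payment interval at \(p=\frac12\) already implies the condition on \(u\).
\end{theorem}

\begin{proof}
\noindent\emph{Only if.}
Let \(p=\frac12\), and let \(M\) be uniformly optimal on \([B_L,B_U]\). We first show that
\begin{equation}
\beta(M)=\bar\beta:=\frac{u(B_L)+u(B_U)}2
\qquad\text{and}\qquad
(B_U,B_L),\ (B_L,B_U)\in M.
\label{eq:forced}
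\end{equation}
For this step only, normalise the interval and the utility. Take the fully revealing signal and put \(c:=1-u^{-1}(\frac12)\). Then \(I(\frac12)=c\) by Proposition~\ref{prop:reduction}, so \(V(M,c)\geq\beta(M)\). Let \(\tau_x:=\max_{a\in M}u(a_x)\). Since \(\phi_c(1)=\frac12\), \eqref{eq:shift} gives \(\phi_c(t)\leq t-\frac12\). Therefore
\[
\max\{\tau_0,\tau_1\}\leq2\beta(M)\leq2V(M,c)=\phi_c(\tau_0)+\phi_c(\tau_1)\leq\tau_0+\tau_1-1.
\]
This forces \(\tau_0=\tau_1=1\) and \(\beta(M)=\frac12\). A bet in \(M\) that pays \(1\) in one state must then pay \(0\) in the other, which proves \eqref{eq:forced}.

\smallskip
For part (i), fix \(B_L\in\R\), \(c>0\) and \(B_U\geq B_L+2c\). Define
\[
\delta(z):=u(z)-u(z-c),
\qquad
\eta(y,z):=\frac{\delta(y)+\delta(z)}{2\,[u(y-c)-u(z-c)]}\quad\text{for }y>z.
\]
The function \(\delta\) is positive and nonincreasing, so \(\eta\) is strictly decreasing in \(y\). For any \(\varepsilon\), \(y\) and \(z\),
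\begin{multline}
\bigl(\tfrac12+\varepsilon\bigr)u(y-c)+\bigl(\tfrac12-\varepsilon\bigr)u(z-c)-\frac{u(y)+u(z)}2\\
=\varepsilon\,[u(y-c)-u(z-c)]-\frac{\delta(y)+\delta(z)}2.
\label{eq:edge}
\end{multline}
For \(\varepsilon>0\), this is nonnegative exactly when \(y>z\) and \(\eta(y,z)\leq\varepsilon\).

The function \(\eta(B_U,\cdot)\) is positive and continuous on \([B_L,B_U)\) and tends to infinity at \(B_U\). It therefore has a minimum \(\varepsilon>0\), attained at some \(z^*\). Concavity and \(B_U-c\geq(B_L+B_U)/2\) give \(u(B_L)+u(B_U)\leq2u(B_U-c)\), which rearranges to \(\eta(B_U,B_L)\leq\frac12\). Hence \(\varepsilon\leq\frac12\), and we may take the signal with equally likely posteriors \(\frac12\pm\varepsilon\).

For this signal, \eqref{eq:edge} shows that the menu \(\{(B_U,z^*),(z^*,B_U)\}\) has incentive at least \(c\). Uniform optimality and \eqref{eq:forced} give \(I(\bar\beta)\geq\cI(M)\geq c\). At one of the two posteriors, some bet in \(M_{\bar\beta}\) must then give expected utility at least \(\bar\beta\) after the cost is paid. Let it pay \(y\) in the more likely state and \(z\) in the other. By \eqref{eq:edge}, \(y>z\) and
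\[
\varepsilon\leq\eta(B_U,z)\leq\eta(y,z)\leq\varepsilon.
\]
Strict monotonicity in \(y\) gives \(y=B_U\). As the bet lies in \(M_{\bar\beta}\), it follows that \(z=B_L\). Thus \(B_L\) minimises \(\eta(B_U,\cdot)\). Comparing it with \(B_L+c\), we obtain
\begin{equation}
\frac{\delta(B_U)+\delta(B_L)}{u(B_U-c)-u(B_L-c)}
\leq
\frac{\delta(B_U)+\delta(B_L+c)}{u(B_U-c)-u(B_L)}.
\label{eq:necessary}
\end{equation}

Now let \(B_U\to\infty\), so that \(\delta(B_U)\) decreases to a finite limit. If \(u\) is unbounded above, the ratio of the denominators tends to one, and \eqref{eq:necessary} gives \(\delta(B_L)\leq\delta(B_L+c)\). Since \(B_L\) and \(c\) are arbitrary, \(u\) is midpoint convex. Being also concave and continuous, it is affine.

If \(u\) is bounded above, then \(\delta(B_U)\to0\). With \(d:=\sup u-u>0\), the limit of \eqref{eq:necessary} is
\[
1-\frac{d(B_L)}{d(B_L-c)}\leq1-\frac{d(B_L+c)}{d(B_L)}.
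\]
Hence \(d(B_L)^2\geq d(B_L-c)\,d(B_L+c)\) for all \(B_L\) and all \(c>0\). By continuity, \(d\) is log-concave.

\smallskip
For part (ii), \eqref{eq:forced} shows that a uniformly optimal menu with at most two bets must be \(M=\{(B_U,B_L),(B_L,B_U)\}\). Write \(C(y,z):=u^{-1}\bigl(\frac12u(y)+\frac12u(z)\bigr)\), and let \(0<c<(B_U-B_L)/2\). Then
\[
u\bigl(C(B_L-c,B_U-c)\bigr)<\bar\beta<u(B_U-c),
\]
so there is \(\alpha\in(0,1)\) such that
\[
\alpha\,u(B_U-c)+(1-\alpha)\,u\bigl(C(B_L-c,B_U-c)\bigr)=\bar\beta.
\]
Take the signal that reveals the state with probability \(\alpha\) and otherwise gives posterior \(\frac12\). For this signal, \(\cI(M)=c\). Adding the sure payment \(C(B_L,B_U)\) to \(M\) does not change the prior bound. By optimality, it cannot strictly help an agent with posterior \(\frac12\) who has spent \(c\). Therefore
\[
C(B_L,B_U)-c\leq C(B_L-c,B_U-c).
\]
Applying this to successive translates of the interval extends the inequality to every \(c>0\). After applying \(u\) to both sides, it states that \(\phi_c\) is midpoint convex on \(u(\R)\). Since \(\phi_c\) is continuous, \(u\) has IARA on \(\R\).

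\medskip
\noindent\emph{If.}
For part (i), Theorem~\ref{thm:binary} applies once \(u(B_U)-u\) is shown to be log-concave on \((-\infty,B_U)\). This is clear for affine \(u\). If \(d=\sup u-u\) is log-concave, then \(\log[u(B_U)-u(z)]\) is obtained by applying the increasing concave function \(\xi\mapsto\log[e^\xi-d(B_U)]\) to \(\log d(z)\), and is therefore concave. Part (ii) follows from the last statement of Theorem~\ref{thm:binary}.
\end{proof}

\begin{remark}
The class in part (i) is strictly larger than that in part (ii). Let \(u=-e^{-\psi}\) with \(\psi(z)=z+\frac12\max\{z,0\}^2\). Then \(u\) is strictly increasing and concave, and satisfies the condition in part (i). Its absolute risk aversion is \(1\) for \(z<0\) and \(1+z-1/(1+z)\) for \(z>0\), so it does not have IARA.
\end{remark}

\section{Scoring Rules with Nonbinary States}
\label{sec:nonbinary}
From now on \(m\geq2\) is arbitrary, \(p\) and \(Q\) are again vectors, and \(u\) is normalised.

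\subsection{The Optimal Prior Bound}
\subsubsection{Range of the Optimal Bound}
When \(m\geq3\), Proposition~\ref{prop:moving} leaves a gap between \(p_{\max}\) and \(1-p_{\min}\). The probabilities of events in this range form the finite set
\[
\mathcal B(p):=\bigl\{p(S)\bigm| S\subseteq\{1,\ldots,m\},\ p_{\max}\leq p(S)<1\bigr\}.
\]

\begin{theorem}[Range of the optimal bound]
\label{thm:range}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \(1-u\) is log-concave on \([-1,1)\), every \(F\) has an optimal bound in \([p_{\max},1-p_{\min}]\).
\item If \(u\) has IARA, every \(F\) has an optimal bound in \(\mathcal B(p)\).
\item If \(u\) is strictly concave, each element of \(\mathcal B(p)\) is the unique optimal bound for some \(F\) with mean \(p\). If in addition \(m\geq3\), no menu is uniformly optimal for \(p\).
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:moving}.

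(ii) If the signal is uninformative, every bound is optimal. Otherwise, Propositions~\ref{prop:reduction} and~\ref{prop:moving} give an optimal \(\beta\in[p_{\max},1)\), with \(c:=I(\beta)>0\). Suppose that \(\beta\notin\mathcal B(p)\). Then \(\beta=\mu\beta_-+(1-\mu)\beta_+\), where \(\mu\in(0,1)\) and \(\beta_-<\beta_+\) are consecutive elements of \(\mathcal B(p)\cup\{1\}\).

For each \(q\), the convex function \(t\mapsto q\cdot\phi_c(t)\) is maximised at a vertex of \(T_\beta\). A vertex has at most one coordinate in \((0,1)\), and here it has exactly one, say \(j\), because \(\beta\) is not the probability of an event. Let \(S\) be the set of coordinates equal to \(1\). Then \(p(S)<\beta<p(S)+p_j\), and hence \(p(S)\leq\beta_-<\beta_+\leq p(S)+p_j\). Changing coordinate \(j\) alone gives vectors \(t_\pm\in T_{\beta_\pm}\) such that the vertex is \(\mu t_-+(1-\mu)t_+\). Using convexity and taking expectations,
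\[
\beta=V(\beta,c)\leq\mu V(\beta_-,c)+(1-\mu)V(\beta_+,c).
\]
So \(V(\beta',c)\geq\beta'\) for some \(\beta'\in\{\beta_-,\beta_+\}\), and this \(\beta'\) is optimal. It differs from \(1\) because \(I(1)=0\).

(iii) Let \(\pi=p(S)\in\mathcal B(p)\). Take the signal that reveals the state when it lies outside \(S\), and otherwise reveals only that it lies in \(S\). Each revealed event has prior probability at most \(\pi\), so the informed agent can secure payment \(1\) in \(M_\pi\). By \eqref{eq:cap}, \(I(\pi)=c:=1-u^{-1}(\pi)>0\), and \(I(\beta)<c\) for \(\beta>\pi\).

Let \(\beta<\pi\). Since \(\phi_c(1)=\pi\), strict concavity gives \(\phi_c(t)\leq t+\pi-1\), with strict inequality for \(t<1\). At the posterior \(q\) obtained by conditioning on \(S\), every \(t\in T_\beta\) satisfies \(q\cdot t\leq\beta/\pi<1\). Thus \(v(q,\beta,c)<\beta/\pi+\pi-1\). At the other posteriors, \(v\leq\pi\). Hence
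\[
V(\beta,c)<\pi\Bigl(\frac\beta\pi+\pi-1\Bigr)+(1-\pi)\pi=\beta,
\]
and \(I(\beta)<c\).

By Proposition~\ref{prop:reduction}, the prior bound of a uniformly optimal menu is optimal for every \(F\). When \(m\geq3\), this is impossible, because \(p_{\max}\) and \(1-p_{\min}\) are distinct elements of \(\mathcal B(p)\).
\end{proof}

\subsubsection{Nonincreasing Absolute Risk Aversion}
Under DARA, the agent's choice from \(T_\beta\) is a concave problem, and attaching a price to the prior constraint separates it across states. For \(\ell\geq0\), let \(\sigma_c(\ell)\) be the smallest maximiser of
\[
z\longmapsto\ell\,u(z-c)-u(z),\qquad z\in[0,1].
\]
For \(\beta\in(0,1)\), define the \emph{shadow price}
\[
\lambda(q,\beta,c):=\inf\Bigl\{\lambda>0\Bigm|\sum_{i=1}^mp_i\,u\Bigl(\sigma_c\Bigl(\frac{q_i}{\lambda p_i}\Bigr)\Bigr)\leq\beta\Bigr\}.
\]
Relaxing the bound benefits the uninformed agent at rate one and the informed agent at a rate equal to the shadow price. The next theorem shows that this local comparison locates the global optimum.

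\begin{theorem}[Optimal prior bound under DARA]
\label{thm:dara}
Suppose that \(u\) has DARA and the signal is informative. Let \(\beta^*\) be the smallest optimal bound. For \(\beta\in(0,1)\),
\begin{equation}
\beta\geq\beta^*\quad\Longleftrightarrow\quad\E\bigl[\lambda(Q,\beta,I(\beta))\bigr]\leq1.
\label{eq:criterion}
\end{equation}
Moreover, a bet \(a\in M_\beta\) is best at belief \(q\) and expenditure \(c\) if and only if each \(a_i\) maximises \(q_iu(z-c)-\lambda(q,\beta,c)\,p_iu(z)\) over \(z\in[0,1]\).
\end{theorem}

\begin{proof}
Since \(\phi_c\) is concave and increasing, \(v(q,\cdot,c)\) is concave and nondecreasing. Let \(D\in[0,\infty)\) be its right derivative at \(\beta\). For \(\lambda\geq0\),
\begin{equation}
\max_{\beta'\in[0,1]}\bigl[v(q,\beta',c)-\lambda\beta'\bigr]
=\sum_{i=1}^m\max_{z\in[0,1]}\bigl[q_iu(z-c)-\lambda p_iu(z)\bigr],
\label{eq:lagrange}
\end{equation}
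because both sides maximise \(q\cdot u(a-c)-\lambda\,p\cdot u(a)\) over all bets \(a\). For \(\lambda>0\), the smallest maximiser on the left is therefore \(\sum_ip_iu\bigl(\sigma_c(q_i/(\lambda p_i))\bigr)\). By concavity, it is at most \(\beta\) exactly when \(D\leq\lambda\). Hence \(\lambda(q,\beta,c)=D\). At \(\lambda=D\), the point \(\beta\) is itself a maximiser on the left of \eqref{eq:lagrange}, which gives the description of the best bets.

Now put \(c:=I(\beta)\) and \(f(\beta'):=V(\beta',c)-\beta'\). The function \(f\) is concave and \(f(\beta)=0\). By monotone convergence of difference quotients, its right derivative at \(\beta\) is \(\E[\lambda(Q,\beta,c)]-1\). This is nonpositive exactly when \(f\leq0\) on \([\beta,1]\). By \eqref{eq:threshold}, the inequality in \eqref{eq:criterion} is thus equivalent to
\begin{equation}
I(\beta')\leq I(\beta)\qquad\text{for all }\beta'\geq\beta.
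\label{eq:no-better}
\end{equation}
If \(\beta<\beta^*\), then \eqref{eq:no-better} fails at \(\beta'=\beta^*\). For every \(c'\in[0,1]\), the set of bounds at which \(I\geq c'\) is an interval, by \eqref{eq:threshold} and the concavity of \(V(\cdot,c')\). So if \(\beta^*\leq\beta\leq\beta'\), then \(I(\beta)\geq\min\{I(\beta^*),I(\beta')\}=I(\beta')\), and \eqref{eq:no-better} holds.
\end{proof}

For power utility and \(c>0\), the derivative of \(\ell u(z-c)-u(z)\) has the sign of \(c-(1-\ell^{1/\gamma})(w+z)\). Hence \(\sigma_c(\ell)=1\) for \(\ell\geq1\), and
\[
\sigma_c(\ell)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{c}{1-\ell^{1/\gamma}}-w\Bigr\}\Bigr\}
\qquad\text{for }\ell<1.
\]
This payment schedule is continuous, whereas under CARA it jumps from \(0\) to \(1\).

\subsubsection{Constant Absolute Risk Aversion}
Let \(\theta>0\), \(\kappa:=1-e^{-\theta}\) and \(u(z)=(1-e^{-\theta z})/\kappa\). Our bound \(\beta\) corresponds to the bound \(1-\kappa\beta\) on transformed payments in \citet{LiuSaona2026}. For a nonempty event \(S\), define
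\[
\omega_S(q):=\Bigl(\min_{i\in S}\frac{q_i}{p_i}-\max_{j\notin S}\frac{q_j}{p_j}\Bigr)_+,
\qquad
\omega_S:=\E[\omega_S(Q)],
\]
where \(z_+=\max\{z,0\}\) and a maximum over the empty set is zero. The weight \(\omega_S\) measures how far the signal tends to favour every state in \(S\) over every state outside it. The underlying decomposition into level sets is the standard one used, for instance, by \citet{Lovasz1983}.

\begin{theorem}[Optimal prior bound under CARA]
\label{thm:cara}
Fix \(\theta>0\) and an informative signal. The smallest optimal bound \(\beta_\theta^*\) is the smallest \(\beta\in(0,1)\) such that
\begin{equation}
\sum_{S:\,p(S)>\beta}\omega_S\,\bigl(1-p(S)\bigr)
\ \leq\
e^{-\theta}\sum_{S:\,p(S)\leq\beta}\omega_S\,p(S).
\label{eq:cara}
\end{equation}
It equals \(p(S)\) for some \(S\) with \(\omega_S>0\), and the optimal incentive is
\[
\cI^*=\frac1\theta\log\frac{1-\kappa\beta_\theta^*}{1-\kappa\sum_S\omega_S\min\{\beta_\theta^*,p(S)\}}.
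\]
\end{theorem}

\begin{proof}
The number \(\omega_S(q)\) is the length of the set of \(\xi\geq0\) for which \(\{i\mid q_i/p_i>\xi\}=S\). Hence \(q_i/p_i=\sum_{S\ni i}\omega_S(q)\), and in particular \(\sum_S\omega_S\,p(S)=1\). For \(t\in T_\beta\),
\[
q\cdot t=\sum_S\omega_S(q)\sum_{i\in S}p_it_i\leq\sum_S\omega_S(q)\min\{\beta,p(S)\}.
\]
Equality holds for the vector obtained by raising coordinates from \(0\) to \(1\), in nonincreasing order of \(q_i/p_i\), until \(p\cdot t=\beta\). This is because every \(S\) with \(\omega_S(q)>0\) is an initial segment of that order. Thus
\[
W(\beta):=V(\beta,0)=\sum_S\omega_S\min\{\beta,p(S)\}.
\]
Since \(1-\kappa\phi_c(t)=e^{\theta c}(1-\kappa t)\), we have \(1-\kappa V(\beta,c)=e^{\theta c}(1-\kappa W(\beta))\), and so
\begin{equation}
e^{\theta I(\beta)}=\frac{1-\kappa\beta}{1-\kappa W(\beta)}.
\label{eq:cara-incentive}
\end{equation}

Fix \(\beta\in(0,1)\), and write
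\[
N:=\sum_{S:\,p(S)>\beta}\omega_S,
\qquad
P:=\sum_{S:\,p(S)\leq\beta}\omega_S\,p(S).
\]
Then \(W(\beta)=P+\beta N\), and the right derivative of \(W\) at \(\beta\) is \(N\). By the proof of Theorem~\ref{thm:dara}, the mean shadow price is the right derivative of \(V(\cdot,c)\), which is \(e^{\theta c}N\). By \eqref{eq:criterion} and \eqref{eq:cara-incentive}, \(\beta\geq\beta_\theta^*\) if and only if
\[
N(1-\kappa\beta)\leq1-\kappa P-\kappa\beta N.
\]
This simplifies to \(N-(1-P)\leq e^{-\theta}P\), which is \eqref{eq:cara} because \(1-P=\sum_{S:\,p(S)>\beta}\omega_S\,p(S)\).

Both sides of \eqref{eq:cara} change only at points \(p(S)\) with \(\omega_S>0\). Since \(\beta_\theta^*\in(0,1)\), it is one of these points. The value of \(\cI^*\) follows from \eqref{eq:cara-incentive}.
\end{proof}

\begin{remark}
Take three equally likely states, and let \(Q_{(1)}\geq Q_{(2)}\geq Q_{(3)}\) be the ordered entries of the posterior. Theorem~\ref{thm:cara} gives \(\beta_\theta^*=\frac13\) if
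\[
\E\bigl[Q_{(2)}-Q_{(3)}\bigr]\leq e^{-\theta}\,\E\bigl[Q_{(1)}-Q_{(2)}\bigr],
\]
and \(\beta_\theta^*=\frac23\) otherwise. In the first case, the agent names one state and receives \(1\) if it occurs. In the second, the agent names one state and receives \(1\) unless it occurs.
\end{remark}

\subsubsection{Risk-Neutral Limit}
Corollary~4.4 of \citet{LiuSaona2026} takes the risk-neutral limit at a fixed bound. The formula \eqref{eq:cara} lets us take it along optimal bounds.

\begin{corollary}[Risk-neutral limit]
\label{cor:limit}
For an informative signal, \(\beta_\theta^*\) is nondecreasing in \(\theta\). There is \(\theta_0>0\) such that \(\beta_\theta^*\) is constant on \((0,\theta_0)\), and this constant is an optimal bound under risk neutrality.
\end{corollary}

\begin{proof}
Raising \(\theta\) weakly lowers the right-hand side of \eqref{eq:cara}, so \(\beta_\theta^*\) is nondecreasing. It takes finitely many values, and hence equals some \(\beta_0\) for all small \(\theta>0\). The function \(W\) does not depend on \(\theta\). By \eqref{eq:cara-incentive}, \(I(\beta)\) converges to the risk-neutral incentive \(W(\beta)-\beta\) as \(\theta\to0^+\). The inequality \(I(\beta_0)\geq I(\beta)\) passes to the limit for each \(\beta\).
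\end{proof}

\subsection{Rules That Depend Only on the Prior}
By Theorem~\ref{thm:range}, a principal who knows \(p\) but not \(F\) must in general give up part of the optimal incentive. A low bound performs poorly when the signal merely excludes a state, while a high bound performs poorly when the signal identifies the state. The best compromise is governed by
\[
h(z):=\frac{u(z)}{u'(z)},
\]
the \emph{fear of ruin} of \citet{AumannKurz1977}, measured here from the lowest payment.

\begin{theorem}[Best guarantee from the prior alone]
\label{thm:guarantee}
Suppose that \(u\) is twice continuously differentiable on \([-1,1]\) with \(u'>0\), that \(A=-u''/u'\) is nonincreasing, and that \(h\) is convex on \([0,1]\). Let \(z^\circ\in(0,1)\) be the unique solution of
\[
\frac{h(z)}{h(1)}=1-z,
\]
and put \(\rho:=1-z^\circ\).
\begin{enumerate}[label=(\roman*)]
\item For every \(m\), \(p\) and \(F\), the menu \(M_{u(z^\circ)}\) of bets with prior certainty equivalent \(z^\circ\) has incentive at least \(\rho\,\cI^*\).
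\item Let \(\rho'>\rho\). If \(m\) is sufficiently large and \(p\) is uniform, no menu has incentive at least \(\rho'\cI^*\) for every \(F\) with mean \(p\).
\end{enumerate}
\end{theorem}

\begin{proof}
On \([0,1]\) we have \(h(0)=0\) and \(h'=1+Ah\geq1\), so \(z^\circ\) exists and is unique.

For part (i), we may assume that the signal is informative. Write \(J(z):=I(u(z))\), and let \(z^*\in(0,1)\) maximise \(J\).

\medskip
\noindent\emph{Case \(z^*\leq z^\circ\).}
We show that \(J(z)/(1-z)\) is nondecreasing on \((0,1)\). Fix \(z\in(0,1)\) and put \(c:=J(z)\), so that \(0<c\leq1-z\) by Proposition~\ref{prop:reduction}. The function \(y\mapsto1-u(1-y)\) is convex and vanishes at zero. Hence
\begin{equation}
\frac{1-u(1-c)}{1-u(z)}\leq\frac{c}{1-z}.
\label{eq:chord}
\end{equation}

For \(0<y\leq c\), the function \(\chi(t):=u(u^{-1}(t)+y)\) is increasing on \(u([-1,1-y])\), and it is convex because \(A\) is nonincreasing. Since \(\phi_{c-y}=\chi\circ\phi_c\), Jensen's inequality, applied over states and then over posteriors, gives
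\begin{equation}
V(u(z),c-y)\geq\chi\bigl(V(u(z),c)\bigr)=u(z+y).
\label{eq:jensen}
\end{equation}

Take \(\mu>c/(1-z)\) and a small \(\varepsilon>0\), and define \(\tau\in(0,1)\) by \(u(z+\varepsilon)=(1-\tau)u(z)+\tau\). The function \(V(\cdot,c-\mu\varepsilon)\) is concave, and its value at \(1\) is at least \(u(1-c)\). Together with \eqref{eq:jensen}, this yields
\[
\begin{aligned}
V\bigl(u(z+\varepsilon),c-\mu\varepsilon\bigr)-u(z+\varepsilon)
&\geq(1-\tau)\bigl[u(z+\mu\varepsilon)-u(z)\bigr]-\tau\bigl[1-u(1-c)\bigr]\\
&=\varepsilon\,u'(z)\Bigl[\mu-\frac{1-u(1-c)}{1-u(z)}\Bigr]+o(\varepsilon).
\end{aligned}
\]
By \eqref{eq:chord}, the last expression is positive for all small \(\varepsilon\). Thus \(J(z+\varepsilon)\geq c-\mu\varepsilon\), and
\[
\liminf_{\varepsilon\to0^+}\frac1\varepsilon\Bigl[\frac{J(z+\varepsilon)}{1-z-\varepsilon}-\frac{J(z)}{1-z}\Bigr]\geq\frac{c-\mu(1-z)}{(1-z)^2}.
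\]
Letting \(\mu\) decrease to \(c/(1-z)\) shows that the left-hand side is nonnegative. A continuous function whose lower right Dini derivative is nonnegative everywhere is nondecreasing. Consequently,
\[
J(z^\circ)\geq\frac{1-z^\circ}{1-z^*}\,J(z^*)\geq\rho\,\cI^*.
\]

\medskip
\noindent\emph{Case \(z^*>z^\circ\).}
Put \(k:=u(z^\circ)/u(z^*)\), so that \(u(z^\circ)\leq k<1\). Define \(\Gamma(y):=u^{-1}(k\,u(y))\) on \([-1,1]\). Then
\[
\Gamma'(y)=\frac{k\,u'(y)}{u'(\Gamma(y))},
\]
and we claim that \(\Gamma'\geq\rho\). If \(y\leq0\), then \(\Gamma(y)\geq y\), and concavity gives
\[
\Gamma'(y)\geq k\geq u(z^\circ)\geq\frac{u(z^\circ)\,u'(1)}{u'(z^\circ)}=\frac{h(z^\circ)}{h(1)}=\rho.
\]
If \(y>0\), then \(0<\Gamma(y)<y\) and \(\Gamma'(y)=h(\Gamma(y))/h(y)\). Convexity of \(h\) gives
\[
\frac{d}{dy}\log\Gamma'(y)=\frac{h'(\Gamma(y))-h'(y)}{h(y)}\leq0.
\]
Since \(\Gamma(1)=u^{-1}(k)\geq z^\circ\), we obtain \(\Gamma'(y)\geq\Gamma'(1)\geq h(z^\circ)/h(1)=\rho\). This proves the claim.

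Let \(c:=\cI^*\). If \(a\in M_{u(z^*)}\), then \(\Gamma(a)\in M_{u(z^\circ)}\), and the claim gives
\[
u\bigl(\Gamma(a_i)-\rho c\bigr)\geq u\bigl(\Gamma(a_i-c)\bigr)=k\,u(a_i-c)
\qquad\text{for every }i.
\]
Therefore \(V(u(z^\circ),\rho c)\geq kV(u(z^*),c)=u(z^\circ)\), and \(J(z^\circ)\geq\rho c\) by \eqref{eq:threshold}.

\medskip
For part (ii), suppose that for infinitely many \(m\) some menu guarantees the fraction \(\rho'\) under the uniform prior. Let \(\beta_m\) be its prior bound. Along a subsequence, \(\beta_m\to u(z)\) for some \(z\in[0,1]\).

For the fully revealing signal, Proposition~\ref{prop:reduction} gives \(\cI^*\geq I(1/m)=1-u^{-1}(1/m)\), while the menu has incentive at most \(1-u^{-1}(\beta_m)\). In the limit, \(1-z\geq\rho'\). In particular \(z<1\), and \(m\beta_m/(m-1)<1\) for large \(m\) in the subsequence.

Next take the signal that names one state, drawn uniformly from those that did not occur. Each posterior \(q\) is uniform on \(m-1\) states, so \(\cI^*\geq I(1-1/m)=1-u^{-1}(1-1/m)\). Every \(t\in T_{\beta_m}\) satisfies \(q\cdot t\leq m\beta_m/(m-1)\). Since \(\phi_c\) is increasing and concave, \(V(\beta_m,c)\leq\phi_c\bigl(m\beta_m/(m-1)\bigr)\). At \(c=I(\beta_m)\), this reads
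\[
I(\beta_m)\leq u^{-1}\Bigl(\frac{m\beta_m}{m-1}\Bigr)-u^{-1}(\beta_m).
\]
By Proposition~\ref{prop:reduction} and the mean value theorem,
\[
\rho'\leq\frac{u^{-1}\bigl(\beta_m+\frac{\beta_m}{m-1}\bigr)-u^{-1}(\beta_m)}{1-u^{-1}\bigl(1-\frac1m\bigr)}
\longrightarrow\frac{u(z)\,u'(1)}{u'(z)}=\frac{h(z)}{h(1)}.
\]
Hence \(\rho'\leq\min\{1-z,\ h(z)/h(1)\}\leq\rho\), a contradiction.
\end{proof}

\begin{remark}
Power utility satisfies the hypotheses for all \(\gamma>0\) and \(w>1\), since \(h''(z)=\gamma w^{1-\gamma}(w+z)^{\gamma-2}>0\). CARA utility satisfies them with \(h(z)=(e^{\theta z}-1)/\theta\), and the guarantee is the solution of
\[
e^{-\theta\rho}=e^{-\theta}+(1-e^{-\theta})\rho.
\]
It is about \(0.44\) at \(\theta=1\) and about \(0.17\) at \(\theta=10\). Comparing the two sides at constant multiples of \((\log\theta)/\theta\) shows that \(\rho\sim(\log\theta)/\theta\) as \(\theta\to\infty\). Thus no positive fraction can be guaranteed for all finite state spaces and all degrees of risk aversion, even though the principal knows \(\theta\). As \(\theta\to0^+\), \(\rho\) tends to the risk-neutral value \(\frac12\). The risk-neutral guarantee also follows directly from the concavity of \(W(\beta)-\beta\), and we claim no novelty for that case.
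\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The optimal binary rule for CARA agents has two features: it depends only on the prior, and it offers only two bets. We have identified the concave utility functions for which the first feature, or both, persist on every payment interval. With more states, we have determined the optimal prior bound under DARA, explicitly so under CARA, and confined it to a finite set under IARA. For utility functions in neither class, the problem still reduces to a search over one bound, but we have no general formula for it. The best guarantee for a fixed nonbinary prior, and the guarantee without convex fear of ruin, also remain open.

\begin{thebibliography}{99}

\bibitem[Aumann and Kurz(1977)]{AumannKurz1977}
R.~J. Aumann and M.~Kurz.
Power and taxes.
\emph{Econometrica}, 45:1137--1161, 1977.

\bibitem[Cabrales et~al.(2017)]{CabralesGossnerSerrano2017}
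A.~Cabrales, O.~Gossner, and R.~Serrano.
A normalized value for information purchases.
\emph{Journal of Economic Theory}, 170:266--288, 2017.

\bibitem[Chen and Yu(2021)]{ChenYu2021}
Y.~Chen and F.-Y. Yu.
Optimal scoring rule design under partial knowledge.
arXiv:2107.07420, 2021.

\bibitem[Fang et~al.(2010)]{FangStinchcombeWhinston2010}
F.~Fang, M.~B. Stinchcombe, and A.~B. Whinston.
Proper scoring rules with arbitrary value functions.
\emph{Journal of Mathematical Economics}, 46:1200--1210, 2010.

\bibitem[Gneiting and Raftery(2007)]{GneitingRaftery2007}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102:359--378, 2007.

\bibitem[Hartline et~al.(2023)]{HartlineShanLiWu2023}
J.~D. Hartline, L.~Shan, Y.~Li, and Y.~Wu.
Optimal scoring rules for multi-dimensional effort.
In \emph{Conference on Learning Theory}, 2023.

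\bibitem[LaValle(1968)]{LaValle1968}
I.~H. LaValle.
On cash equivalents and information evaluation in decisions under uncertainty. Part I: Basic theory.
\emph{Journal of the American Statistical Association}, 63:252--276, 1968.

\bibitem[Li et~al.(2025)]{LiHartlineShanWu2025}
Y.~Li, J.~D. Hartline, L.~Shan, and Y.~Wu.
Optimization of scoring rules.
Working paper, 2025. Earlier version: arXiv:2007.02905. The betting mechanism of the 2025 version is cited as described in Liu and Saona (2026).

\bibitem[Liu and Saona(2026)]{LiuSaona2026}
Y.~Liu and R.~Saona.
Proper and optimal scoring rules for risk-averse agents.
arXiv:2611.30563, 2026.

\bibitem[Lov\'asz(1983)]{Lovasz1983}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem[Myerson(1979)]{Myerson1979}
R.~B. Myerson.
Incentive compatibility and the bargaining problem.
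\emph{Econometrica}, 47:61--73, 1979.

\bibitem[Pratt(1964)]{Pratt1964}
J.~W. Pratt.
Risk aversion in the small and in the large.
\emph{Econometrica}, 32:122--136, 1964.

\bibitem[Savage(1971)]{Savage1971}
L.~J. Savage.
Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66:783--801, 1971.

\bibitem[Whitmeyer and Zhang(2023)]{WhitmeyerZhang2023}
M.~Whitmeyer and K.~Zhang.
Buying opinions.
arXiv:2202.05249, 2023.

\bibitem[Wu(2024)]{Wu2024}
F.~Wu.
Incentivizing information acquisition.
arXiv:2410.13978, 2024.

\end{thebibliography}

\end{document}
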